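\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\smat}[1]{\big[\begin{smallmatrix}#1\end{smallmatrix}\big]}

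\title{A Sharp Approximation Threshold for Robust Feedback Rectification
of Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate feedback rectification asks for mode-dependent gains and one basis
in which all closed-loop matrices compatible with noisy data are close to
prescribed normal matrices. The known exact test is nonconvex, and the known
linear matrix inequality (LMI) is only sufficient. We determine how much loss
is unavoidable in the worst case. Let the prescribed poles range over a fixed
stable disk with real center and radius $r$, and let the noise bound hold
strictly. An LMI that uses only this disk misses the smallest rectification
error by at most $2r$. We prove that achieving any smaller additive constant is
NP-hard. This holds for two controllable modes with the same input matrix and
the same poles. The number of inputs grows with the dimension, but the noise
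level and the bounds on the system matrices, the gains, and the condition
number of the basis do not. Consequently, the threshold for approximating the
certified decay rate is the factor $3$. For noise-free data, it is NP-hard to
distinguish infimal error zero from any fixed error below $2r$.
\end{abstract}

\section{Introduction}

A controller for a switched linear system is usually expected to give each mode
the desired poles and to keep the system stable however the modes alternate.
The first property does not imply the second~\cite{Liberzon}. Feedback
rectification obtains both by making the closed-loop matrices diagonal in a
common basis~\cite{Honecker}. A related approach aims at a common triangular
form, exactly or approximately~\cite{Haimovich}.

For noise-free data and prescribed real poles, exact rectification amounts to
choosing linearly independent vectors from given finite sets
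\cite[Proposition~13]{Schmitz}, which matroid intersection does in polynomial
time~\cite{Edmonds}. For noisy data, Gernandt, Schmitz, Honecker, and
Worthmann~\cite{Source} introduced the \emph{rectification error}, the largest
deviation of a compatible closed loop from its target in the common basis. They
characterize the attainable errors by a matrix inequality that is nonconvex in
the basis. After a reference basis is fixed, they obtain a sufficient LMI, which
they solve repeatedly with updated references. No bound on the distance to the
optimal error is given. One may therefore hope for an exact convex test, or at
least for an efficient method that comes close to the optimum.

Existing hardness results do not exclude this. The joint spectral radius is
hard to approximate~\cite{Tsitsiklis}, but rectification works with a common
quadratic Lyapunov function (CQLF), and a CQLF together with suitable gains is
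found by an LMI, also from noisy data~\cite{vanWaarde}. Pole placement by static
output feedback is NP-hard~\cite{Fu}, and so is stabilization by static output
feedback~\cite{Lofberg,Barkai}, but here the whole state is measured and the
gains are unconstrained. We are not aware of an earlier lower bound for
approximate rectification with prescribed poles.

We find the exact limit of efficient methods. Suppose that the poles may be
prescribed anywhere in a stable disk with real center and radius $r$. Replacing
all of them by the center gives a convex problem and costs at most $2r$ in the
error. Our main result, Theorem~\ref{thm:main}, states that no polynomial-time
method has a smaller additive loss unless $\mathrm P=\mathrm{NP}$. This is true
at every positive error level and already for two controllable modes, with a
number of inputs that grows with the state dimension. It does not rely on
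conditioning that deteriorates with the dimension: the noise level is a fixed
positive constant, and the system matrices, the gains, and the condition number
of the basis stay bounded. It follows that the threshold for approximating the
decay rate certified in~\cite{Source} is the factor $3$. For instance, it is
NP-hard to tell whether a rate slightly above $1/3$ can be certified or no rate
below $1$.

The proof encodes a graph in the system so that the multiplicity of a pole
becomes the budget for a vertex cover. The main obstacle is that the unknown
basis may mix the coordinates of different vertices, while only two matrices
and a bounded number of scales are available to prevent this. We combine the
PCP theorem~\cite{ALMSS} with an averaging map built from expanders. The use of
permutations that expand on pairs is taken from Hastings and
Harrow~\cite{Hastings}, and the way they are composed follows the zig-zag
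product~\cite{RVW} in its matrix version~\cite{BenAroya}. A rescaling in the
spirit of Barthe~\cite{Barthe} and Forster~\cite{Forster} makes the argument
valid for arbitrarily ill-conditioned bases.

Section~\ref{sec:problem} defines the approximation problem, and
Section~\ref{sec:upper} gives the LMI design. Sections~\ref{sec:mixing}
and~\ref{sec:system} construct the averaging map and the hard systems. The
threshold is proved in Section~\ref{sec:threshold} and applied to stability in
Section~\ref{sec:stability}.

\noindent\textbf{Notation}.
We write $\norm{\cdot}$ for the Euclidean and the spectral norm,
$\norm{\cdot}_F$ for the Frobenius norm, and $\cond V=\norm V\norm{V^{-1}}$.
The semidefinite order is $\preceq$. For symmetric matrices and $\nu\ge0$, the
relation $X\preceq_\nu Y$ means that $Y-X$ has at most $\nu$ negative
eigenvalues. Equivalently, $X\preceq Y+R$ for some $R\succeq0$ of rank at most
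$\nu$. Hence $X\preceq_\nu Y\preceq_{\nu'}Z$ implies $X\preceq_{\nu+\nu'}Z$, and
$X\preceq_\nu Y$ implies $LXL^\top\preceq_\nu LYL^\top$ for every $L$ of
suitable size. Complexity statements refer to the Turing model with rational
inputs in binary.

\section{Problem formulation}\label{sec:problem}
We recall the setting of~\cite{Source} and turn the question of optimal accuracy
into a decision problem.

\subsection{Data and compatible systems}
In mode $q\in\Q=\{1,\dots,Q\}$, the successor of the state $x\in\R^n$ under the
input $u\in\R^m$ is $x^+=A_qx+B_qu$. The matrices are known only through $T_q$
recorded transitions
\[
 X_q^+=A_qX_q+B_qU_q+W_q,\qquad \norm{W_q}\le\delta_q .
\]
The data consist of $X_q$, $U_q$, $X_q^+$, and $\delta_q$. They leave the set
\[
 \Sigma_q:=\{(A,B):\norm{X_q^+-AX_q-BU_q}\le\delta_q\}
\]
of compatible systems. Let $Z_q:=\smat{X_q\\U_q}$, let the columns of $K_q$ be
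an orthonormal basis of $\im Z_q^\top$, and put
\[
 \Pi_q:=K_qK_q^\top,\qquad
 \Omega_q:=\delta_q^2I_n-X_q^+(I_{T_q}-\Pi_q)(X_q^+)^\top .
\]
We call the data \emph{strictly consistent} if $\Omega_q\succ0$ for all $q$.
Since $X_q^+(I-\Pi_q)=W_q(I-\Pi_q)$, this holds whenever $\norm{W_q}<\delta_q$.
No rank condition is imposed on $Z_q$. For rational data, $\Pi_q$ and $\Omega_q$
are rational and computable in polynomial time.

\subsection{Rectification error and the gap problem}
The target $\Lambda_q\in\R^{n\times n}$ of mode $q$ is block diagonal, with a
scalar block for each real pole and a block $\smat{a&b\\-b&a}$ for each pair
$a\pm\mathrm ib$. In particular, it is normal. For a nonsingular $V$ and a gain
$F$, let
\[
 e_q(V,F;\Lambda):=\sup_{(A,B)\in\Sigma_q}\norm{V^{-1}(A+BF)V-\Lambda}.
\]
The data are \emph{$\eps$-informative} for $(\Lambda_q)_{q\in\Q}$ if there are
$V$ and $F_1,\dots,F_Q$ with $e_q(V,F_q;\Lambda_q)\le\eps$ for all $q$. This is
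\cite[Definition~2]{Source} with the same tolerance in every mode. The infimum
of these tolerances is denoted by $\eps^\star$.

Throughout, $c$ and $r>0$ are fixed rational numbers with $|c|+r<1$, and
$\mathbb D:=\{\lambda\in\mathbb C:|\lambda-c|\le r\}$.

\begin{definition}[Gap problem]\label{def:gap}
Fix rational numbers $0<\eps_1\le\eps_2$. An instance of $\Gap(\eps_1,\eps_2)$
consists of strictly consistent rational data and rational targets with all
poles in $\mathbb D$. The answer must be \emph{yes} if the data are
$\eps_1$-informative and \emph{no} if they are not $\eps_2$-informative. In the
remaining cases, both answers are accepted.
\end{definition}

For $\eps_1=\eps_2$, this is the informativity problem itself. A method that
always returns a number in $[\eps^\star,\eps^\star+a]$ solves
$\Gap(\eps_1,\eps_2)$ whenever $\eps_2-\eps_1>a$.

\section{An LMI design with additive loss $2r$}\label{sec:upper}
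This section supplies the easy half of the threshold. We start from the known
characterization of informativity.

\begin{lemma}[{\cite[Proposition~4 and Lemma~5]{Source}}]\label{lem:source}
Strictly consistent data are $\gamma$-informative for $(\Lambda_q)_{q\in\Q}$ if
and only if there are a nonsingular $V$, matrices $H_q$, and scalars $t_q>0$
such that $X_qK_qH_q=V$ and
\begin{equation}\label{eq:source}
 \begin{bmatrix}
 \gamma^2I&\Xi_q^\top&H_q^\top\\
 \Xi_q&I-t_qV^{-1}\Omega_qV^{-\top}&0\\
 H_q&0&t_qI
 \end{bmatrix}\succeq0,\qquad \Xi_q:=V^{-1}X_q^+K_qH_q-\Lambda_q,
\end{equation}
for all $q$. In this case, $V$ and $F_q=U_qK_qH_qV^{-1}$ meet the tolerance
$\gamma$.
\end{lemma}

A scalar target commutes with $V$. The usual change of variables for pole
placement in a disk~\cite{Chilali} then removes the nonconvexity. For a
\emph{level} $\gamma>0$, consider the following conditions on $P\succ0$,
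$Y_q\in\R^{T_q\times n}$, and $t_q\in\R$, $q\in\Q$:
\begin{equation}\label{eq:lmi}
\begin{gathered}
 X_qY_q=P,\qquad \Pi_qY_q=Y_q,\\
 \mathcal L_q(\gamma,P,Y_q,t_q):=
 \begin{bmatrix}
 \gamma^2P&(X_q^+Y_q-cP)^\top&Y_q^\top\\
 X_q^+Y_q-cP&P-t_q\Omega_q&0\\
 Y_q&0&t_qI
 \end{bmatrix}\succeq0 .
\end{gathered}
\end{equation}

\begin{proposition}[Disk design]\label{prop:disk}
Let the data be strictly consistent.
\begin{enumerate}
\item[(i)] They are $\gamma$-informative for the targets $cI_n$ if and only if
\eqref{eq:lmi} is feasible at level $\gamma$. A solution gives
$e_q(V,F_q;cI_n)\le\gamma$ for $F_q=U_qY_qP^{-1}$ and every $V\in\R^{n\times n}$
with $VV^\top=P$.
\item[(ii)] For rational data and rational $0<\gamma<\gamma'$, one can in
polynomial time either find a solution at level $\gamma'$ or establish that
there is none at level $\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
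(i) Given a solution of \eqref{eq:source} with $\Lambda_q=cI_n$, set
$P=VV^\top$ and $Y_q=K_qH_qV^\top$. Multiply \eqref{eq:source} by
$\diag(V,V,K_q)$ from the left and by its transpose from the right. Together
with $\Pi_q\preceq I$, this gives \eqref{eq:lmi}. Conversely, let
\eqref{eq:lmi} hold and $VV^\top=P$. Then $Y_q\ne0$, so $t_q>0$. The matrix
$H_q=K_q^\top Y_qV^{-\top}$ satisfies $X_qK_qH_q=V$ and
$U_qK_qH_qV^{-1}=U_qY_qP^{-1}$. The same operation with
$\diag(V^{-1},V^{-1},K_q^\top)$ gives \eqref{eq:source}.

(ii) Compute positive rationals $\omega,\xi$ of polynomial size with
$\Omega_q\succeq\omega I$ and $\norm{X_q}\le\xi$. Suppose there is a solution at
level $\gamma$, and scale it to $\norm P=1$. Principal submatrices of
$\mathcal L_q$ give $t_q\omega I\preceq P$ and
$Y_q^\top Y_q\preceq t_q\gamma^2P$. With $1=\norm{X_qY_q}\le\xi\norm{Y_q}$, we get
\[
 (\xi\gamma)^{-2}\le t_q\le\omega^{-1},\qquad
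 \norm{Y_q}^2\le\gamma^2/\omega,\qquad P\succeq\omega(\xi\gamma)^{-2}I .
\]
Put $\sigma=\gamma/\gamma'<1$. Congruence with
$\diag(\sigma^{-3/4}I,\sigma^{3/4}I,\sigma^{3/4}I)$ changes only the diagonal
blocks of $\mathcal L_q(\gamma,P,Y_q,t_q)$. Comparing with the resulting
semidefinite matrix shows
\[
 \mathcal L_q(\gamma',P,Y_q,\sigma t_q)\succeq
 \diag\big((\sigma^{-2}-\sigma^{-3/2})\gamma^2P,\ (1-\sigma)P,\
 (\sigma-\sigma^{3/2})t_qI\big).
\]
Consider the rational subspace defined by the equations in \eqref{eq:lmi}, and
in it the convex set on which all $\mathcal L_q(\gamma',\cdot)$ are positive
definite. By the above bounds, this set contains a ball of radius $2^{-p}$ whose
center has norm at most $2^p$, where $p$ is polynomial in the input size.
Gaussian elimination tests membership and otherwise yields a separating
hyperplane. Thus the ellipsoid method~\cite[Chapter~3]{GLS} finds a point of the
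set within a known polynomial number of steps. If it does not, then level
$\gamma$ is infeasible.
\end{proof}

If all poles lie in $\mathbb D$, normality gives $\norm{\Lambda_q-cI_n}\le r$,
and hence
\begin{equation}\label{eq:triangle}
 e_q(V,F;cI_n)\le e_q(V,F;\Lambda_q)+r,\qquad
 e_q(V,F;\Lambda_q)\le e_q(V,F;cI_n)+r .
\end{equation}
For $\eps$-informative data, \eqref{eq:lmi} is therefore feasible at level
$\eps+r$, and each solution has rectification error at most $\eps+2r$.

\section{Averaging with two modes}\label{sec:mixing}
In the lower bound, a cascade of subsystems will average the Gram matrix of
certain rows of $V$. We show here that a cascade of bounded length suffices to
replace this Gram matrix by a diagonal one, up to a small fraction of the
dimensions.

Partition $X\in\R^{Nd\times Nd}$ into blocks $X_{ij}\in\R^{d\times d}$. Matrices
of the form $\diag(a_1I_d,\dots,a_NI_d)$ are called \emph{block scalar}. The
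block scalar part of $X$ is $\mathcal B(X):=\diag((d^{-1}\tr X_{ii})I_d)_i$. For
block diagonal permutation matrices $O_{j,q}$, $1\le j\le\ell$, $q\in\{1,2\}$,
define
\begin{equation}\label{eq:Phi}
 \Phi:=\Phi_1\circ\dots\circ\Phi_\ell,\qquad
 \Phi_j(X):=\tfrac12\big(O_{j,1}XO_{j,1}^\top+O_{j,2}XO_{j,2}^\top\big).
\end{equation}

We use the expansion of $\mathrm{SL}_2$ that follows from Selberg's theorem, see
\cite[Section~4.4]{Lubotzky}. Let $h_1=\smat{1&1\\0&1}$ and
$h_2=\smat{1&0\\1&1}$. There is an absolute constant $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:selberg}
 \max_{i=1,2}\norm{\varrho(h_i)x-x}\ge\alpha\norm x
\end{equation}
for every finite prime field $\mathbb F$, every orthogonal representation
$\varrho$ of $\mathrm{SL}_2(\mathbb F)$ without nonzero invariant vectors, and
every vector $x$.

\begin{lemma}[Averaging]\label{lem:mixing}
For every $\zeta>0$ there is an integer $\ell\ge1$ with the following property.
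Given $N$, one can compute, in time polynomial in $N$, a block size $d$ and
matrices $O_{j,q}$ as above such that
\begin{equation}\label{eq:mixing}
 \norm{\Phi(X)-\mathcal B(X)}_F\le\zeta\sqrt{Nd}
 \qquad\text{whenever }\norm X\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Write $|X|:=\norm X_F/\sqrt{Nd}$, so that $|X|\le\norm X$. Let $d-1>N$ be prime,
and let $\mathbb F$ be the field with $d-1$ elements. The group
$\mathrm{SL}_2(\mathbb F)$ acts $2$-transitively on the $d$ points of the
projective line. Denote the permutation matrices of this action by $\pi(h)$.
Then $\varrho(h)X:=(I_N\otimes\pi(h))X(I_N\otimes\pi(h))^\top$ is an orthogonal
representation for the norm $|\cdot|$. Let $\mathcal P$ be the orthogonal
projection onto its invariant vectors, and put
$\Psi_i:=\frac12(\mathrm{id}+\varrho(h_i))$.

For $X\in\ker\mathcal P$, set $a=|X-\Psi_2X|$ and $b=|\Psi_2X-\Psi_1\Psi_2X|$.
The parallelogram law gives $|\Psi_1\Psi_2X|^2=|X|^2-a^2-b^2$. Moreover,
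$|\varrho(h_2)X-X|=2a$ and $|\varrho(h_1)X-X|\le2a+2b$. By \eqref{eq:selberg},
$a^2+b^2\ge\alpha^2|X|^2/8$. The map $\Psi:=(\Psi_1\Psi_2)^{\ell_0}$ therefore
satisfies, for all $X$,
\[
 |\Psi X-\mathcal PX|\le(1-\alpha^2/8)^{\ell_0/2}|X| .
\]

Now let $\norm X\le1$. Define $N\times N$ matrices by
$\bar X_{ij}=d^{-1}\tr X_{ij}$ and
$\hat X_{ij}=d^{-1}\mathbf 1^\top X_{ij}\mathbf 1$, where $\mathbf 1$ is the
all-ones vector. The first is a mean of principal submatrices of $X$ and the
second is a compression of $X$, so both have norm at most $1$. By
$2$-transitivity, $\mathcal P$ averages the diagonal and the off-diagonal entries
of each block separately, that is,
\[
 \mathcal PX=\bar X\otimes I_d+(\hat X-\bar X)\otimes
 \frac{\mathbf 1\mathbf 1^\top-I_d}{d-1}.
\]
The last summand has squared Frobenius norm at most $4Nd/(d-1)$. Hence
\begin{equation}\label{eq:Psi}
 |\Psi X-\bar X\otimes I_d|\le\zeta':=(1-\alpha^2/8)^{\ell_0/2}+2/\sqrt{d-1}.
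\end{equation}

Put $O=\diag(\pi(h_1)^i)_{i=1}^N$ and $\Phi(X):=\Psi(O\Psi(X)O^\top)$. This map
has the form \eqref{eq:Phi} with $\ell=4\ell_0+1$. The matrix
$Y:=O(\bar X\otimes I_d)O^\top$ has norm at most $1$ and blocks
$\bar X_{ij}\pi(h_1)^{i-j}$. For $i\ne j$, the translation $h_1^{i-j}$ fixes only
the point at infinity. Thus $\bar Y_{ii}=\bar X_{ii}$ and
$\bar Y_{ij}=\bar X_{ij}/d$ for $i\neq j$. As $\Psi$ does not increase
$|\cdot|$, applying \eqref{eq:Psi} to $X$ and to $Y$ gives
\[
 |\Phi(X)-\mathcal B(X)|\le|\Phi(X)-\Psi Y|+|\Psi Y-\bar Y\otimes I_d|
 +|\bar Y\otimes I_d-\mathcal B(X)|\le2\zeta'+1/d .
\]
This is at most $\zeta$ once $\ell_0$ and $d$ exceed constants that depend only
on $\zeta$. By Bertrand's postulate, $d=O(N)$ suffices.
\end{proof}

Estimate \eqref{eq:mixing} says nothing about the small eigenvalues of an
ill-conditioned matrix. The next lemma removes this restriction.

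\begin{lemma}[Block scalar comparison]\label{lem:sandwich}
Let $\eta\in(0,1)$, let \eqref{eq:mixing} hold with $\zeta=\eta^2/4$, and put
$\nu=\eta Nd$. For every $G\succ0$ there is a block scalar $D\succ0$ with
\[
 G\preceq_\nu D\preceq_\nu\tfrac4\eta\,\Phi(G).
\]
\end{lemma}
\begin{proof}
For $\theta\in\R^N$, let $D_\theta=\diag(e^{\theta_i}I_d)_i$ and
\[
 \varphi(\theta)=\log\det(G+D_\theta)-(1-\eta/2)\,d\sum_i\theta_i .
\]
If $G\succeq\omega I$ with $\omega>0$, then
$\varphi(\theta)\ge d\sum_i\big(\log(\omega+e^{\theta_i})-(1-\eta/2)\theta_i\big)$.
Each summand tends to infinity as $|\theta_i|\to\infty$, so $\varphi$ has a
minimizer $\theta$. Set
\[
 D=D_\theta,\qquad \tilde G=D^{-1/2}GD^{-1/2},\qquad X=I-(I+\tilde G)^{-1}.
\]
Then $0\preceq X\preceq I$ and $X\preceq\tilde G$. The equation
$\partial_i\varphi(\theta)=0$ says that the $i$th diagonal block of
$(I+\tilde G)^{-1}$ has trace $(1-\eta/2)d$. Hence $\mathcal B(X)=\frac\eta2I$.

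Eigenvalues of $\tilde G$ above $1$ correspond to eigenvalues of $X$ above
$1/2$, and there are at most $2\tr X=\nu$ of those. Thus $\tilde G\preceq_\nu I$.
By \eqref{eq:mixing}, $\norm{\Phi(X)-\frac\eta2I}_F^2\le\eta^4Nd/16$. So at most
$\eta^2Nd\le\nu$ eigenvalues of $\Phi(X)$ lie below $\eta/4$, and
$I\preceq_\nu\frac4\eta\Phi(X)\preceq\frac4\eta\Phi(\tilde G)$. Since $D$
commutes with all $O_{j,q}$, we have $D^{1/2}\Phi(\tilde G)D^{1/2}=\Phi(G)$.
Congruence with $D^{1/2}$ completes the proof.
\end{proof}

\section{A switched system that encodes vertex covers}\label{sec:system}
We now associate a two-mode system with a graph and relate its closed loops to
the vertex covers of the graph.

\subsection{Construction}
Let $(\mathcal V,\mathcal E)$ be a graph of maximum degree at most three, and let
$\tau$ be the size of its smallest vertex cover. Its \emph{half-edges} are the
$N=2|\mathcal E|$ pairs $i=(e,q)\in\mathcal E\times\{1,2\}$, and $v(i)$ denotes
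the $q$th endpoint of $e$. We need the following consequence of the PCP theorem
\cite{ALMSS,Chlebik}. There is a rational constant $\eta\in(0,1)$ such that,
given such a graph and an integer $0\le k\le|\mathcal V|$, it is NP-hard to
distinguish
\begin{equation}\label{eq:vc}
 \tau\le k\qquad\text{from}\qquad\tau>k+6\eta N .
\end{equation}
The result is usually stated with a relative gap, which gives \eqref{eq:vc}
because $\tau\ge N/6$. Fix this $\eta$, and take $\ell$, $d$, and $O_{j,q}$ from
Lemma~\ref{lem:mixing} with $\zeta=\eta^2/4$. Note that $\ell$ is an absolute
constant.

All vectors below consist of blocks in $\R^d$. The state is
\[
 x=(y,b,p_0,\dots,p_\ell,s_0,\dots,s_\ell,z),
\]
where $y$ and $b$ have one block per vertex, and $p_j$, $s_j$, and $z$ have one
block per half-edge. The inputs $u_1$, $u_2$, and $u_3$ have one block per edge,
vertex, and half-edge, respectively. Define matrices $J$, $S_1$, $S_2$, and $S$
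by
\[
 (Jb)_i=b_{v(i)},\qquad (S_qp)_e=p_{(e,q)},\qquad S=S_1+S_2 .
\]
For parameters $\mu>0$ and $M\ge1$, the system $x^+=\hat A_qx+Bu$,
$q\in\{1,2\}$, is
\begin{subequations}\label{eq:sys}
\begin{align}
 y^+&=\mu(y-b)+(q-1)MJ^\top p_0,\label{eq:y}\\
 p_{j-1}^+&=MO_{j,q}\,p_j,\qquad s_{j-1}^+=MO_{j,q}\,s_j\qquad(1\le j\le\ell),
 \label{eq:line}\\
 p_\ell^+&=MS_q^\top S_qs_0+(S_1-S_2)^\top u_1,\label{eq:edge}\\
 s_\ell^+&=MJb+(-1)^qz,\label{eq:last}\\
 b^+&=u_2,\qquad z^+=u_3 .
\end{align}
\end{subequations}
The input $u_1$ can move either half of an edge but not their sum, because
\eqref{eq:edge} implies
\begin{equation}\label{eq:sum}
 Sp_\ell^+=MS_qs_0 .
\end{equation}
Finally, let $E:=\diag(I_{kd},0)\in\R^{n\times n}$.

The construction is motivated by \eqref{eq:y}. The block $y_v$ has the pole
$\mu$ if $b_v$ is negligible compared with $y_v$, and the pole $0$ if $b_v$
follows $y_v$. The two cascades and \eqref{eq:sum} are designed to enforce the
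first alternative at an endpoint of almost every edge. The state $z$ serves
only to obtain controllability.

\begin{lemma}\label{lem:controllable}
Both pairs $(\hat A_q,B)$ are controllable.
\end{lemma}
\begin{proof}
Let $\xi$ be a complex row vector with $\xi B=0$ and $\xi\hat A_q=\lambda\xi$.
The first equation gives $\xi_b=0$, $\xi_z=0$, and
$\xi_{p_\ell}S_1^\top=\xi_{p_\ell}S_2^\top$. In the second, the columns of
$z,s_\ell,\dots,s_1$ successively give $\xi_{s_\ell}=\dots=\xi_{s_0}=0$. The
columns of $s_0$ give $\xi_{p_\ell}S_q^\top=0$, so $\xi_{p_\ell}=0$. Those of
$p_\ell,\dots,p_1$ give $\xi_{p_{\ell-1}}=\dots=\xi_{p_0}=0$, and those of $b$
give $\mu\xi_y=0$. Thus $\xi=0$, and the Hautus test applies.
\end{proof}

\subsection{From a vertex cover to a rectifying basis}

\begin{proposition}[Small covers]\label{prop:yes}
Let $\tau\le k$. There are gains with $\norm{F_q}\le3M+2\mu$ such that for every
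$t\in(0,1]$ some $V$ with $\cond V\le4t^{-(3\ell+4)}$ satisfies
\[
 \norm{V^{-1}(\hat A_q+BF_q)V-\mu E}\le(3M+\mu)\,t,\qquad q=1,2 .
\]
\end{proposition}
\begin{proof}
Let $C$ be a vertex cover with exactly $k$ elements. In each edge, mark one
half-edge $i$ with $v(i)\in C$, and denote the other half by $i'$. We change
coordinates as follows. Put $\tilde b_v=b_v$ for $v\in C$ and
$\tilde b_v=b_v-y_v$ otherwise. For marked $i$, replace $p_{\ell,i}$ by
$\tilde p_{\ell,i}=p_{\ell,i}+p_{\ell,i'}$, and put $\tilde p_{j,i}=p_{j,i}$ in
all other cases. List the blocks $y_v$, $v\in C$, first. The matrix $T$ that maps
old to new coordinates satisfies $\norm T,\norm{T^{-1}}\le2$.

Choose the feedback so that $\tilde b^+=0$, $z^+=0$, and $p_{\ell,i'}^+=0$ for
all unmarked $i'$. This means that $u_{1,e}$ is $0$ or $\pm Ms_{0,(e,q)}$, that
$u_{2,v}$ is $0$ or the $v$th block of the right-hand side of \eqref{eq:y}, and
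that $u_3=0$. As $\norm J\le\sqrt3$, we get
$\norm{F_q}\le M+\sqrt2\mu+\sqrt3M\le3M+2\mu$.

With $L=2\ell+3$, assign a \emph{depth} to each new coordinate:
\[
\begin{array}{l|c}
 \text{coordinates}&\text{depth}\\\hline
 y_v&0\text{ if }v\in C,\quad L\text{ otherwise}\\
 \tilde p_{j,i}&j+1\text{ if }v(i)\in C,\quad L+j+1\text{ otherwise}\\
 s_{j,i}&\ell+2+j\\
 \tilde b_v,\ z_i&L+1
\end{array}
\]
Write $T(\hat A_q+BF_q)T^{-1}=\mu E+R_q$. We claim that each row of $R_q$
involves only coordinates of strictly larger depth.
\begin{itemize}
\item In \eqref{eq:y}, the term $\mu(y_v-b_v)$ equals $\mu y_v-\mu\tilde b_v$
for $v\in C$ and $-\mu\tilde b_v$ otherwise. The terms $\mu y_v$ form $\mu E$.
Both $\tilde b_v$ and the blocks $p_{0,i}$ with $v(i)=v$ are deeper than $y_v$.
\item In \eqref{eq:line}, the matrices $O_{j,q}$ are block diagonal and the depth
increases with $j$. For marked $i$, both terms of
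$p_{\ell,i}=\tilde p_{\ell,i}-\tilde p_{\ell,i'}$ have depth at least $\ell+1$,
whereas $p_{\ell-1,i}$ has depth $\ell$.
\item For the marked half $i$ of an edge $e$, \eqref{eq:sum} gives
$\tilde p_{\ell,i}^+=Ms_{0,(e,q)}$, and the depths are $\ell+1$ and $\ell+2$.
\item In \eqref{eq:last}, $s_{\ell,i}$ has depth $L-1$. The right-hand side
involves only $\tilde b$, $z$, and blocks $y_v$ with $v\notin C$.
\end{itemize}
The remaining rows vanish, which proves the claim. The same inspection shows
that all absolute row and column sums of $R_q$ are at most $3M+\mu$.

Let $\Theta$ be diagonal with entries $t^{\mathrm{depth}}$, and set
$V=T^{-1}\Theta$. Then
$V^{-1}(\hat A_q+BF_q)V=\mu E+\Theta^{-1}R_q\Theta$. By the claim, the absolute
row and column sums of $\Theta^{-1}R_q\Theta$ are at most $(3M+\mu)t$, and hence
so is its spectral norm. All depths lie between $0$ and $3\ell+4$, which gives
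the bound on $\cond V$.
\end{proof}

\subsection{From a bounded closed loop to a vertex cover}
The converse has to hold for all gains and all bases, however large or
ill-conditioned.

\begin{proposition}[Large covers]\label{prop:no}
Let $\tau>k+6\eta N$ and $0<g\le M$. Suppose that
$\Gamma_q:=V^{-1}(\hat A_q+BF_q)V$ satisfies $\norm{\Gamma_q}\le g$ for $q=1,2$.
Then there is a subspace $\mathcal W\subset\R^{1\times n}$ with
$\dim\mathcal W>kd$ such that
\[
 \norm{w(\Gamma_1-\mu I)}\le\frac{12\mu g}{\eta M}\,\norm w
 \qquad\text{for all }w\in\mathcal W .
\]
\end{proposition}
\begin{proof}
Partition the rows of $V$ like the state into $V_y,V_b,V_{p_j},V_{s_j},V_z$. Let
$G_y=V_yV_y^\top$, and define the other Gram matrices likewise. They are positive
definite because $V$ is nonsingular. From $V\Gamma_q=(\hat A_q+BF_q)V$,
\eqref{eq:sys}, and \eqref{eq:sum}, we obtain identities that do not contain the
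gains:
\begin{equation}\label{eq:rows}
\begin{aligned}
 V_y(\Gamma_1-\mu I)&=-\mu V_b,&
 V_y(\Gamma_2-\Gamma_1)&=MJ^\top V_{p_0},\\
 V_{p_{j-1}}\Gamma_q&=MO_{j,q}V_{p_j},&
 V_{s_{j-1}}\Gamma_q&=MO_{j,q}V_{s_j},\\
 SV_{p_\ell}\Gamma_q&=MS_qV_{s_0},&
 V_{s_\ell}(\Gamma_1+\Gamma_2)&=2MJV_b .
\end{aligned}
\end{equation}
Multiply each identity by its transpose and use $\norm{\Gamma_q}\le g\le M$. This
gives
\begin{equation}\label{eq:gram}
 J^\top G_{p_0}J\preceq\frac{4g^2}{M^2}G_y,\qquad
 S_qG_{s_0}S_q^\top\preceq SG_{p_\ell}S^\top,\qquad
 JG_bJ^\top\preceq G_{s_\ell},
\end{equation}
as well as $O_{j,q}G_{p_j}O_{j,q}^\top\preceq G_{p_{j-1}}$. Averaging the last
inequality over $q$ and iterating yields $\Phi(G_{p_\ell})\preceq G_{p_0}$. In
the same way, $\Phi(G_{s_\ell})\preceq G_{s_0}$. Put $\chi=4/\eta$ and
$\nu=\eta Nd$. Lemma~\ref{lem:sandwich} provides $D=\diag(a_iI_d)_i\succ0$ and
$D'=\diag(a_i'I_d)_i\succ0$ with
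\begin{equation}\label{eq:DD}
 G_{p_\ell}\preceq_\nu D\preceq_\nu\chi G_{p_0},\qquad
 G_{s_\ell}\preceq_\nu D'\preceq_\nu\chi G_{s_0}.
\end{equation}

We read off a set of vertices from $D$. By \eqref{eq:gram} and \eqref{eq:DD},
\[
 S_qD'S_q^\top\preceq_\nu\chi S_qG_{s_0}S_q^\top\preceq\chi SG_{p_\ell}S^\top
 \preceq_\nu\chi SDS^\top .
\]
The two outer matrices are block scalar. For each $q$, the inequality
\begin{equation}\label{eq:good}
 a'_{(e,q)}\le\chi\,(a_{(e,1)}+a_{(e,2)})
\end{equation}
therefore fails for at most $2\nu/d=2\eta N$ edges. In every edge that satisfies
\eqref{eq:good} for both $q$, mark a half-edge $i$ with the larger value $a_i$.
Then $a_i'\le2\chi a_i$ for all marked $i$. Let $C$ be the set of vertices $v(i)$
with $i$ marked. It covers all but at most $4\eta N$ edges, so
$|C|\ge\tau-4\eta N$.

For each $v\in C$, fix one marked half-edge at $v$. Let $R$ be the matrix that
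selects the blocks of these half-edges. Then $R_C:=RJ$ selects the blocks of the
vertices in $C$. The $v$th diagonal block of the block scalar matrix $J^\top DJ$
is $\sum_{v(i)=v}a_iI_d$, so $RDR^\top\preceq R_CJ^\top DJR_C^\top$. With
\eqref{eq:gram} and \eqref{eq:DD}, it follows that
\begin{align*}
 R_CG_bR_C^\top&\preceq RG_{s_\ell}R^\top\preceq_\nu RD'R^\top
 \preceq2\chi RDR^\top\preceq2\chi R_CJ^\top DJR_C^\top\\
 &\preceq_\nu2\chi^2R_CJ^\top G_{p_0}JR_C^\top
 \preceq\frac{128g^2}{\eta^2M^2}\,R_CG_yR_C^\top .
\end{align*}
Hence $\norm{\xi R_CV_b}\le\frac{12g}{\eta M}\norm{\xi R_CV_y}$ for all row
vectors $\xi$ in a subspace of dimension at least
\[
 |C|d-2\nu\ge(\tau-6\eta N)d>kd .
\]
Let $\mathcal W$ be its image under the injective map $\xi\mapsto w=\xi R_CV_y$.
The first identity in \eqref{eq:rows} gives $w(\Gamma_1-\mu I)=-\mu\xi R_CV_b$,
and the assertion follows.
\end{proof}

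\section{The approximation threshold}\label{sec:threshold}
We can now show that the loss $2r$ of the disk design is optimal.

\begin{theorem}[Approximation threshold]\label{thm:main}
Fix rational numbers $0<\eps_1\le\eps_2$.
\begin{enumerate}
\item[(i)] If $\eps_2-\eps_1>2r$, then $\Gap(\eps_1,\eps_2)$ is solvable in
polynomial time.
\item[(ii)] If $\eps_2-\eps_1<2r$, then $\Gap(\eps_1,\eps_2)$ is NP-hard.
\end{enumerate}
In case \textup{(ii)}, there are constants $\delta,\kappa>0$, depending only on
$c,r,\eps_1,\eps_2$, such that the problem remains NP-hard under all of the
following restrictions.
\begin{enumerate}
\item[(a)] There are two modes, with $Z_q=I_{n+m}$,
$X_q^+=\begin{bmatrix}A_q&B\end{bmatrix}$, and $\delta_q=\delta$. Both pairs
$(A_q,B)$ are controllable, and $\norm{X_q^+}\le\kappa$.
\item[(b)] The two targets are equal and diagonal, with entries $c\pm r$.
\item[(c)] If the data are $\eps_1$-informative, then this tolerance is met with
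$\cond V\le\kappa$ and $\norm{F_q}\le\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Proposition~\ref{prop:disk}(ii) with $\gamma=\eps_1+r$ and
$\gamma'=\eps_2-r$, and answer \emph{yes} if a solution is returned. By
\eqref{eq:triangle}, $\eps_1$-informative data are feasible at level $\gamma$,
and data that are feasible at level $\gamma'$ are $\eps_2$-informative.

(ii) Choose a rational $\eps_0$ with $\max\{0,\eps_2-2r\}<\eps_0<\eps_1$. Put
$\mu=2r+\eps_0$ and $g=2r+\eps_2$. Since $\mu>\eps_2$, there is an integer
$M\ge g$ with
\begin{equation}\label{eq:M}
 \mu-\frac{12\mu g}{\eta M}>\eps_2 .
\end{equation}
Next choose rationals $t\in(0,1]$ and $\delta>0$ with
\begin{equation}\label{eq:delta}
 \eps_0+(3M+\mu)\,t+4t^{-(3\ell+4)}(1+3M+2\mu)\,\delta\le\eps_1 .
\end{equation}
None of these numbers depends on the graph. Given an instance of \eqref{eq:vc},
form the system \eqref{eq:sys} and set
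\begin{equation}\label{eq:instance}
 A_q=\hat A_q+(c-r)I,\qquad\Lambda_1=\Lambda_2=\Lambda:=(c-r)I+2rE .
\end{equation}
Define the data as in (a). This takes polynomial time. We have
$\Omega_q=\delta^2I$, and $\Sigma_q$ is the ball of radius $\delta$ around
$\begin{bmatrix}A_q&B\end{bmatrix}$. The pairs are controllable by
Lemma~\ref{lem:controllable}, and their absolute row and column sums are bounded
by a constant. Thus (a) and (b) hold for a suitable $\kappa$.

Let $\tau\le k$, and take $V$ and $F_q$ from Proposition~\ref{prop:yes}. Since
$\norm{\mu E-2rE}\le\eps_0$, the error for $(A_q,B)$ is at most
$\eps_0+(3M+\mu)t$. Passing to another element of $\Sigma_q$ adds at most
$\delta(1+\norm{F_q})\cond V$. By \eqref{eq:delta}, the data are
$\eps_1$-informative, and the bounds in (c) hold after enlarging $\kappa$.

Let $\tau>k+6\eta N$, and suppose that $V$ and $F_q$ meet the tolerance $\eps_2$.
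As $(A_q,B)\in\Sigma_q$, the matrices $\Gamma_q$ of Proposition~\ref{prop:no}
satisfy $\norm{\Gamma_q-2rE}\le\eps_2$, and so $\norm{\Gamma_q}\le g$. The
subspace $\mathcal W$ has dimension larger than the rank $kd$ of $E$. It
therefore contains a unit vector $w$ with $wE=0$. But then
\[
 \eps_2\ge\norm{w(\Gamma_1-2rE)}=\norm{w\Gamma_1}\ge\mu-\frac{12\mu g}{\eta M},
\]
which contradicts \eqref{eq:M}. Hence the data are not $\eps_2$-informative.
\end{proof}

In particular, informativity is NP-hard to decide for every fixed positive
tolerance, and $\eps^\star$ is NP-hard to approximate within any constant factor.
The LMI of \cite[Corollary~7]{Source} loses nothing when its reference basis is a
basis that meets the tolerance. Unless $\mathrm P=\mathrm{NP}$, however, no
polynomial-time scheme that selects and updates reference bases can guarantee an
additive loss below $2r$.

\begin{remark}[Distinct poles and other experiments]\label{rem:robust}
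Repeated poles are not essential. Apply the theorem to $\eps_1-a$ and $\eps_2+a$
for a small rational $a>0$, and move the diagonal entries of $\Lambda$ by at most
$a$ to distinct points of $[c-r,c+r]$. All errors change by at most $a$, so (ii)
also holds for distinct real poles.

The choice $Z_q=I$ is not essential either. Consider any data generated by the
systems $(A_q,B)$ for which $Z_q$ has full row rank and smallest singular value
at least $2\delta_q/\delta$. Then $\Sigma_q$ contains $(A_q,B)$ and lies in the
ball of radius $\delta$ around it. The two cases in the proof use nothing else
about $\Sigma_q$.
\end{remark}

Without noise, the smaller tolerance can be taken to zero.

\begin{corollary}[Noise-free data]\label{cor:zero}
Fix a rational $\eps\in(0,2r)$. For two controllable modes with a common input
matrix, $Z_q=I_{n+m}$, $\delta_q=0$, and equal diagonal targets with entries
$c\pm r$, it is NP-hard to distinguish $\eps^\star=0$ from $\eps^\star\ge\eps$.
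\end{corollary}
\begin{proof}
Use \eqref{eq:instance} with $\mu=2r$, $g=2r+\eps$, and an integer $M\ge g$ that
satisfies \eqref{eq:M} for $\eps_2=\eps$. If $\tau\le k$, then letting $t\to0$ in
Proposition~\ref{prop:yes} gives $\eps^\star=0$. The argument for
$\tau>k+6\eta N$ is unchanged.
\end{proof}

Thus, for noise-free data and real poles, one can decide in polynomial time
whether the error zero is attained \cite{Schmitz,Edmonds}, while it is NP-hard to
decide whether it can be approached.

\section{Consequences for stability under arbitrary switching}\label{sec:stability}
By \cite[Proposition~9]{Source}, a design $V,F_1,\dots,F_Q$ certifies
$\norm{V^{-1}x^+}\le\beta\norm{V^{-1}x}$ for all compatible systems, where
\[
 \beta:=\max_{q\in\Q}\big(\norm{\Lambda_q}+e_q(V,F_q;\Lambda_q)\big).
\]
Let $\beta^\star$ be the infimum of $\beta$ over all designs for the given
targets. In the next statement, the poles are not restricted to a fixed disk
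$\mathbb D$.

\begin{corollary}[Certified decay rate]\label{cor:beta}
Consider strictly consistent rational data and rational targets.
\begin{enumerate}
\item[(i)] Fix a rational $f>3$. Given a rational $\beta_0>\beta^\star$, one can
compute in polynomial time the gains and the matrix $VV^\top$ of a design with
$\beta\le f\beta_0$.
\item[(ii)] For every fixed rational $a\in(0,2/3)$, it is NP-hard to distinguish
$\beta^\star\le1/3+a$ from $\beta^\star\ge1$, already for two modes. In
particular, $\beta^\star$ is NP-hard to approximate within any factor below $3$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) A design with $\beta<\beta_0$ satisfies $e_q(V,F_q;0)\le\beta_0$, and we have
$\norm{\Lambda_q}\le\beta_0$. Proposition~\ref{prop:disk} with $c=0$,
$\gamma=\beta_0$, and $\gamma'=(f-2)\beta_0$ thus returns a design with
$e_q(V,F_q;0)\le\gamma'$. For this design,
$\beta\le\gamma'+2\max_q\norm{\Lambda_q}\le f\beta_0$.

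(ii) Apply Theorem~\ref{thm:main} with $c=0$, $r=1/3$, $\eps_1=a$, and
$\eps_2=2/3$. By (b), $\beta^\star=1/3+\eps^\star$.
\end{proof}

One might try to escape these bounds by giving up the rectification error and
asking only for stability and approximately correct poles. If the entries of the
system matrices may grow with the dimension, the same construction excludes this
as well. The \emph{matching distance} between two $n\times n$ matrices is the
smallest $a$ such that their eigenvalues, counted with multiplicity, can be
paired at distance at most $a$. By \cite[Theorem~VIII.1.5]{Bhatia}, the matching
distance between $\Gamma$ and $\Gamma'$ is at most
\begin{equation}\label{eq:matching}
 4\,(\norm\Gamma+\norm{\Gamma'})^{1-1/n}\norm{\Gamma-\Gamma'}^{1/n}.
\end{equation}

\begin{proposition}[Pole placement with stability]\label{prop:poles}
Fix a rational $\eps\in(0,2r)$. Given controllable rational pairs $(A_1,B)$ and
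$(A_2,B)$, with no bound on the entries, and a diagonal $\Lambda$ with entries
$c\pm r$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] There are gains for which both matrices $A_q+BF_q$ have the
characteristic polynomial of $\Lambda$ and admit a CQLF.
\item[(ii)] For all gains $F_1,F_2$ that give uniform stability under arbitrary
switching, the matching distance between $A_1+BF_1$ and $\Lambda$ exceeds $\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use \eqref{eq:instance} with $\mu=2r$, and put $g=n+1$. The dimension $n$ does
not depend on $M$. We can therefore choose an integer $M\ge g$ with $O(n\log n)$
bits such that $\theta:=12\mu g/(\eta M)$ satisfies $\theta\le1$ and
$4(2g+1)\theta^{1/n}<2r-\eps$.

Let $\tau\le k$. The gains in Proposition~\ref{prop:yes} do not depend on $t$,
and $V^{-1}(A_q+BF_q)V\to\Lambda$ as $t\to0$. So the characteristic polynomials
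agree. Since $\norm\Lambda<1$, the function $\norm{V^{-1}x}^2$ is a CQLF for
small $t$.

Let $\tau>k+6\eta N$, and let the closed loop be uniformly stable. The supremum
of the Euclidean norm over all trajectories that start at $x$ defines a norm of
$x$ that neither mode increases. By John's theorem~\cite{John}, this norm lies
between $\norm{V^{-1}x}$ and $\sqrt n\norm{V^{-1}x}$ for some $V$. Hence
$\norm{V^{-1}(A_q+BF_q)V}\le\sqrt n$ and $\norm{\Gamma_q}\le g$. Let $\Pi$ be the
orthogonal projector whose row space is the subspace $\mathcal W$ of
Proposition~\ref{prop:no}, and set $\Gamma'=\Gamma_1-\Pi(\Gamma_1-\mu I)$. Then
$\norm{\Gamma'-\Gamma_1}\le\theta$, and $w\Gamma'=\mu w$ for all
$w\in\mathcal W$. By \eqref{eq:matching}, more than $kd$ eigenvalues of
$A_1+BF_1$ have distance less than $2r-\eps$ from $c+r$. In any pairing, one of
them is assigned to the pole $c-r$, from which its distance exceeds $\eps$.
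\end{proof}

\section{Conclusion}
When the poles range over a stable disk with real center and radius $r$, the
threshold for approximating the rectification error from strictly consistent
data is the additive constant $2r$. For the certified decay rate, it is the
factor $3$. Both thresholds are met by an LMI that ignores the individual poles.
These are worst-case statements. The hard instances have many inputs and a
small, though fixed, noise level. Whether better guarantees are possible for a
bounded number of inputs, or for particular pole patterns, is left open.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by an AI system.

\begin{thebibliography}{99}
\bibitem{Liberzon} D.~Liberzon, \emph{Switching in Systems and Control}.
Birkh\"auser, 2003.

\bibitem{Honecker} M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk, and J.~Reger,
``Feedback rectifiable pairs and stabilization of switched linear systems,''
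arXiv:2308.10591, 2023.

\bibitem{Haimovich} H.~Haimovich and J.~H. Braslavsky, ``Feedback stabilisation
of switched systems via iterative approximate eigenvector assignment,''
arXiv:1009.2032, 2010.

\bibitem{Schmitz} P.~Schmitz, H.~Gernandt, M.~C. Honecker, and K.~Worthmann,
``Data informativity for feedback rectification of switched linear systems,''
arXiv:2607.19578, 2026.

\bibitem{Edmonds} J.~Edmonds, ``Matroid intersection,'' \emph{Ann. Discrete
Math.}, vol.~4, pp.~39--49, 1979.

\bibitem{Source} H.~Gernandt, P.~Schmitz, M.~C. Honecker, and K.~Worthmann,
``Data informativity for robust feedback rectification of switched linear
systems,'' arXiv:2611.27278, 2026.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis and V.~D. Blondel, ``The Lyapunov exponent
and joint spectral radius of pairs of matrices are hard---when not
impossible---to compute and to approximate,'' \emph{Math. Control Signals
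Systems}, vol.~10, pp.~31--40, 1997.

\bibitem{vanWaarde} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From
noisy data to feedback controllers: Nonconservative design via a matrix
S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~162--175, 2022.

\bibitem{Fu} M.~Fu, ``Pole placement via static output feedback is NP-hard,''
\emph{IEEE Trans. Autom. Control}, vol.~49, pp.~855--857, 2004.

\bibitem{Lofberg} J.~L\"ofberg, ``Static output-feedback stabilization is
NP-hard,'' arXiv:2609.16886, 2026.

\bibitem{Barkai} G.~Barkai and I.~Shames, ``On the NP-hardness of unconstrained
static output feedback stabilization,'' arXiv:2609.38728, 2026.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof
verification and the hardness of approximation problems,'' \emph{J. ACM},
vol.~45, pp.~501--555, 1998.

\bibitem{Hastings} M.~B. Hastings and A.~W. Harrow, ``Classical and quantum
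tensor product expanders,'' arXiv:0804.0011, 2008.

\bibitem{RVW} O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Entropy waves, the
zig-zag graph product, and new constant-degree expanders,'' \emph{Ann. of Math.},
vol.~155, pp.~157--187, 2002.

\bibitem{BenAroya} A.~Ben-Aroya, O.~Schwartz, and A.~Ta-Shma, ``An explicit
construction of quantum expanders,'' arXiv:0709.0911, 2007.

\bibitem{Barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb
inequality,'' \emph{Invent. Math.}, vol.~134, pp.~335--361, 1998.

\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error
probabilistic communication complexity,'' \emph{J. Comput. System Sci.}, vol.~65,
pp.~612--625, 2002.

\bibitem{Chilali} M.~Chilali and P.~Gahinet, ``$H_\infty$ design with pole
placement constraints: An LMI approach,'' \emph{IEEE Trans. Autom. Control},
vol.~41, pp.~358--367, 1996.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric
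Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Lubotzky} A.~Lubotzky, \emph{Discrete Groups, Expanding Graphs and
Invariant Measures}. Birkh\"auser, 1994.

\bibitem{Chlebik} M.~Chleb\'ik and J.~Chleb\'ikov\'a, ``Complexity of
approximating bounded variants of optimization problems,'' \emph{Theoret. Comput.
Sci.}, vol.~354, pp.~320--338, 2006.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{John} F.~John, ``Extremum problems with inequalities as subsidiary
conditions,'' in \emph{Studies and Essays Presented to R.~Courant on his 60th
Birthday}. Interscience, 1948, pp.~187--204.
\end{thebibliography}
\end{document}
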